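# Coded Spectrum Breathing Achieves the Many-Device Capacity Region of Multi-Cell Over-the-Air Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation is disturbed by neighboring cells that aggregate their own data. *Spectrum breathing* responds by sending fewer symbols, spreading them, and treating the interference as noise. We ask whether any code can do better.

We consider a fixed number of cells with $K$ devices each, on a real Gaussian channel with inverted direct links and no feedback. Each server must recover the modular sum of its devices' independent uniform messages. The cross gains are scaled i.i.d. variables with a finite fourth moment, known at the servers but not at the devices. The total cross gain between two cells may converge as $K$ grows. It may also diverge, provided the gains have bounded variance and a density bounded below on some interval.

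We determine the capacity region as $K\to\infty$, for all powers and interference topologies, with no relation imposed between $K$ and the blocklength. It is attained by a lattice-coded form of spectrum breathing that never uses the realized cross gains. In general the region is an optimization over covariance matrices of unbounded size. For two cells it reduces to scalar power control. For two symmetric cells, orthogonal transmission attains the best common rate at every power if and only if the total cross gain is at least $1/8$.

## I. Introduction

In *Federated Learning* (FL), a server needs the sum of its devices' updates and not the individual updates. *Over-the-Air Computation* (AirComp) forms this sum in the channel, so all devices in a cell can transmit together. When neighboring cells do the same, each server also hears a large number of foreign devices.

Most work on this problem optimizes a prescribed transceiver. Examples are cooperative power control [2], [3] and signal-and-interference alignment [4]. These methods need *Channel State Information* (CSI) of the interfering links. Degrees of freedom are also known for a network in which two receivers want the same sum [5]. Wang, Huang and Eldar [1] proposed a simpler method, *spectrum breathing*. It prunes the update, spends the freed bandwidth on spreading, and models the interference as Gaussian. One parameter, the *breathing depth*, controls both operations. Their analysis selects the depth, but leaves open how much the architecture loses against arbitrary codes.

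There are good reasons to expect a loss. With compute-and-forward [6], a cell of $K$ devices recovers a modular sum at rate $\frac12\log^+(1/K+P)$, where $P$ is the receive SNR per device. This is below the cut-set bound $\frac12\log(1+P)$. Moreover, the signal of a neighboring cell is built from codewords, so a server might decode it or have it aligned. For the ordinary interference channel, treating interference as noise is known to be sum-rate optimal under very weak interference [8], and optimal within a gap under broader conditions [9]. Otherwise one mostly has bounds [10]. We know of no published capacity region for interfering computation cells.

We show that, under the model of Sec. II, these possibilities give no gain when devices are numerous. The obstacle is that the blocklength may be far larger than $K$. The sum of the interfering codewords then need not be close to a Gaussian with the same covariance. We assign each codebook an *effective covariance*, and prove that this one matrix limits its usefulness in its own cell and guarantees its harm to the others.

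The effective covariance comes from conditioning on a weak Gaussian observation, as in Eldan's measure decomposition [12] and its interpretation in [13]. We also borrow score projections from entropic central limit theorems [14], the use of transport in converses [15], and the style of entropic sumset arguments [16]. Achievability uses standard dithered lattice coding [6], [17]. Taking a concave envelope of lattice rates appears in [7].

The contributions are as follows.

- **Capacity Region:** Under Assumption 1, Theorem 1 gives the many-device capacity region for exact modular sums. The converse covers all encoders without feedback and gives the servers full CSI. The achieving scheme uses only the average cross gains.
- **Control of Spectrum Breathing:** A stream with signal-to-interference-plus-noise ratio (SINR) $\lambda$ should use depth $\max\{1,e/\lambda\}$. For two cells we give a scalar formula for the whole region. For $L$ symmetric cells, uncoordinated breathing is within an explicit gap of the best common rate.
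- **Need for Spreading:** In a three-cell network, non-orthogonal spreading strictly outperforms every schedule with scalar power control.

Sec. II presents the models and Sec. III the scheme. Sec. IV establishes the capacity region, and Sec. V evaluates it. Proofs are in the Appendix.

## II. Models and Metrics

Logarithms are natural and $\log^+x=\max\{0,\log x\}$. We write $Z_C$ for a $\mathcal N(0,C)$ vector independent of everything else.

### A. Learning Model

There are $L$ cells, each with one server and $K$ devices. We study one aggregation round. Device $k$ of cell $\ell$ holds a message $w_{\ell k}$ in a finite abelian group $\mathbb G_\ell$, and the server wants $u_\ell=\sum_k w_{\ell k}$. For example, $w_{\ell k}$ may pack quantized gradient coefficients into a cyclic group large enough to prevent overflow. As in [6], the messages are independent and uniform.

### B. Communication Model

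After the direct links are inverted, server $\ell$ receives the $n$-chip vector

$$y_\ell=\sum_{k=1}^K x_{\ell k}+\sum_{m\ne\ell}\sum_{k=1}^K g_{\ell mk}\,x_{mk}+z_\ell,\qquad z_\ell\sim\mathcal N(0,I_n).\tag{1}$$

The codeword $x_{\ell k}\in\mathbb R^n$ depends on $w_{\ell k}$ and private randomness, and satisfies $\mathbb E\|x_{\ell k}\|^2\le nP_\ell$. There is no feedback within the round. Shared randomness, such as a spreading sequence, is allowed if the power constraint holds for each of its values. Its best value can then be fixed.

**Assumption 1.** The cross gains are $g_{\ell mk}=\sqrt{\beta_{\ell m}(K)/K}\;\xi_{\ell mk}$. The $\xi_{\ell mk}$ are i.i.d. with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$, and

$$\beta_{\ell m}(K)\to\beta_{\ell m}\in[0,\infty].$$

If a limit is infinite, then also $\beta_{\ell m}(K)=O(K)$, and the law of $\xi$ dominates a positive multiple of Lebesgue measure on some interval. The gains are constant over the block and independent of the messages and noise. The servers know them, while the devices know only their law.

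Thus $\beta_{\ell m}$ is the total cross gain from cell $m$ to server $\ell$. A finite limit permits $\xi\equiv1$, in which case the interference is perfectly aligned and everyone has full CSI. An infinite limit covers Gaussian cross gains whose variance does not depend on $K$.

### C. Performance Metric

**Definition 1.** A tuple $(R_1,\dots,R_L)$ is *achievable* if there is a sequence of codes indexed by $K$, with arbitrary blocklengths $n_K$, such that

$$\liminf_{K\to\infty}\frac{\log|\mathbb G_\ell|}{n_K}\ge R_\ell\quad\text{for all }\ell,$$

and the probability that some server misses its sum tends to zero. This probability is averaged over the gains. The *many-device capacity region* is the closure of the set of achievable tuples.

## III. Overview of Coded Spectrum Breathing

Define the rate of a stream with SINR $\lambda$ by

$$c(\lambda)=\sup_{G\ge1}\frac{\log (G\lambda)}{2G}=\begin{cases}\lambda/(2e),&0<\lambda\le e,\\[2pt] \frac12\log\lambda,&\lambda\ge e,\end{cases}\qquad c(0)=0.\tag{2}$$

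The maximizing breathing depth is $G=\max\{1,e/\lambda\}$. For matrices $\Sigma\succeq0$ and $C\succ0$, put

$$F(\Sigma,C)=\sum_i c\big(\lambda_i(C^{-1}\Sigma)\big),$$

where $\lambda_i(\cdot)$ are the eigenvalues. Since $c$ is concave and increasing, so is $F(\cdot,C)$. For $\Delta\succeq0$,

$$0\le F(\Sigma,C)-F(\Sigma,C+\Delta)\le\tfrac12\log\det(I+C^{-1}\Delta).\tag{3}$$

Indeed, adding $\Delta$ decreases each ordered eigenvalue, and $\lambda c'(\lambda)\le\frac12$. Summing gives (3) for invertible $\Sigma$, and continuity gives the rest.

**Definition 2.** For finite $\beta$, let $\mathcal R(\beta)$ be the closure of the set of nonnegative tuples satisfying

$$R_\ell\le\frac1nF(\Sigma_\ell,C_\ell),\qquad C_\ell=I+\sum_{m\ne\ell}\beta_{\ell m}\Sigma_m,\tag{4}$$

for some $n$ and some $n\times n$ matrices $\Sigma_\ell\succeq0$ with $\operatorname{tr}\Sigma_\ell\le nP_\ell$. In general, let $\mathcal R(\beta)=\bigcap_{B>0}\mathcal R(\beta^B)$, where $\beta^B$ replaces each infinite entry by $B$.

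### A. Transmitter Design

*1) Stream selection:* Diagonalize $C_\ell^{-1/2}\Sigma_\ell C_\ell^{-1/2}=\sum_i\lambda_iq_iq_i^{\mathsf T}$. Stream $i$ has the spreading vector $a_i=C_\ell^{1/2}q_i$, shared by all devices of the cell. Then $\Sigma_\ell=\sum_i\lambda_ia_ia_i^{\mathsf T}$.

*2) Spectrum contraction:* Stream $i$ carries only one symbol per $G_i=\max\{1,e/\lambda_i\}$ slots. The symbols come from a dithered lattice code.

*3) Spectrum spreading:* The symbols hop over the slots and are sent along $a_i$ with power $G_i\lambda_i$.

### B. Receiver Design

*1) De-spreading:* The server applies $b_i=C_\ell^{-1/2}q_i$ on the stream's active slots. Since $b_i^{\mathsf T}a_j=\delta_{ij}$ and $b_i^{\mathsf T}C_\ell b_i=1$, the stream has SINR $G_i\lambda_i$.

*2) Sum decoding:* The server removes the dithers and decodes the modular sum, treating all interference as noise.

**Proposition 1.** Under Assumption 1, this scheme achieves every point of $\mathcal R(\beta)$ without using the realized cross gains.

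*Proof.* See Appendix A.

## IV. Capacity Analysis

### A. Definitions and Known Results

We use the following published facts.

- **(K1)** Let $y\in\mathbb R^n$ be centered, with covariance $C$ and Fisher information matrix $J$. It can be coupled with $y^*\sim\mathcal N(0,C)$ so that $\mathbb E\|C^{-1/2}(y-y^*)\|^2\le\operatorname{tr}(CJ)-n$. This combines the Gaussian logarithmic Sobolev and transport inequalities [18], [19].
- **(K2)** For every $\varepsilon\in(0,1)$ there is a lattice in some $\mathbb R^d$ whose Voronoi cell has mean squared norm $d$ and volume at least $(2\pi e(1-\varepsilon))^{d/2}$ [20].
- **(K3)** Let $A,A'\succeq0$ have decreasingly ordered eigenvalues, and let $f(e^t)$ be convex and increasing in $t$. Then $\sum_if(\lambda_i(AA'))\le\sum_if(\lambda_i(A)\lambda_i(A'))$. This follows from Horn's inequalities [21].

**Definition 3.** Fix a finite-valued variable $u$ and a random vector $s\in\mathbb R^n$. For a pair $(a,t)$ independent of $(u,s)$, define

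$$\Phi(a)=H(u\mid s+a),\qquad \Phi(a\mid t)=H(u\mid s+a,t).$$

The number $\Phi(a)$ measures the harm done by the disturbance $a$, and depends on $a$ only through its law. The following lemmas hold for every $(u,s)$, with error terms independent of that choice.

**Lemma 1.** For any function $f$,

$$\Phi(a)\le\Phi(a\mid t)+I(a;t)\le\Phi(a-f(t))+I(a;t).\tag{5}$$

Adding an independent disturbance cannot decrease $\Phi$. For $0\prec C\preceq C'$,

$$\Phi(Z_{C'})\le\Phi(Z_C)+\tfrac12\log\det(C^{-1}C').\tag{6}$$

For any coupling $(a,a')$ and $\eta>0$,

$$\Phi(a)\le\Phi(a'+Z_{\eta I})+\tfrac12\log\det\!\big(I+\eta^{-1}\mathbb E[(a-a')(a-a')^{\mathsf T}]\big).\tag{7}$$

*Proof.* We have $\Phi(a)-\Phi(a\mid t)=I(u;t\mid s+a)\le I(u,s,a;t)=I(a;t)$. Subtracting $f(t)$ and then forgetting $t$ gives (5). An independent $t$ gives monotonicity.

For (6), take $t=Z_{C'-C}$ and $a=Z_C+t$. For (7), take $t=a-a'-Z_{\eta I}$ and use $I(a;t)\le I(a-a';t)$ and the Gaussian maximum-entropy bound. ∎

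Write $(\cdot)_+$ for the positive part of a symmetric matrix. Monotonicity and (6) imply that, for $C\succeq\nu I$ and any $C'\succeq0$,

$$\Phi(Z_{C'})\le\Phi(Z_C)+\frac{\operatorname{tr}(C'-C)_+}{2\nu}.\tag{8}$$

### B. Converse Analysis

In a large cell, one extra codeword hides the sum of the other devices' messages. Our first step bounds how much more a codeword can hide than Gaussian noise does.

**Lemma 2.** If $x$ has covariance $\Sigma$, then $\Phi(x)\le\Phi(Z_C)+F(\Sigma,C)$ for every $C\succ0$.

*Proof.* See Appendix B.

The ordinary covariance does not measure interference. A codebook with a few very long codewords may have a large covariance and yet be easy to remove. We discard such components by revealing a weak observation of the codeword.

**Lemma 3.** Let $\mathbb E\|x\|^2\le nP$ and $\theta>0$. There is a $\gamma\in[0,\theta]$ such that $t=\sqrt\gamma\,x+Z_I$ and $\Gamma=\operatorname{Cov}(x\mid t)$ satisfy

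$$I(x;t)\le\frac{\theta nP}2,\qquad \mathbb E\|\Gamma\|_F^2\le\frac{nP}\theta,$$

and, for every $\tau\ge0$,

$$\mathbb E\big\|\mathbb E[x\mid t,\sqrt\tau x+Z_I']-\mathbb E[x\mid t]\big\|^2\le\frac{\tau nP}{\theta}.\tag{9}$$

*Proof.* See Appendix C.

We call $\mathbb E\Gamma$ the *effective covariance* of $x$. Its trace is at most $nP$. The next lemma shows that many weak interferers do at least as much harm as Gaussian noise with their total effective covariance, up to a small error per chip.

**Lemma 4.** Let $x_j$ be independent with $\mathbb E\|x_j\|^2\le nP$, and let $\Gamma_j$ be given by Lemma 3. Let the gains $g_j$ be independent of each other and of the $x_j$, with

$$\sum_j\mathbb Eg_j^2\le B,\qquad\sum_j\mathbb Eg_j^4\le\delta^2,\qquad 0<\delta\le4^{-6}.$$

Put $\bar\Sigma=\sum_j\mathbb Eg_j^2\,\mathbb E\Gamma_j$. For $N\in[\frac12,1]$,

$$\Phi(Z_{NI+\bar\Sigma})\le\Phi\Big(\sum_jg_jx_j+Z_{NI}\,\Big|\,g\Big)+A\,\delta^{1/6}n,$$

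where $A$ depends only on $B$, $P$ and $\theta$.

*Proof.* See Appendix D.

Strong links are reduced to weak ones by extracting a small part of the randomness in their gains.

**Lemma 5.** Let $g_1,\dots,g_K$ be the gains of a link with an infinite limit in Assumption 1. Fix $B,\eta,P>0$. For large $K$ there are i.i.d. gains $g_k''$ with $K\,\mathbb E(g_k'')^2=B$ and $K\,\mathbb E(g_k'')^4\to0$ such that

$$\Phi\Big(\sum_kg_k''x_k\,\Big|\,g''\Big)\le\Phi\Big(\sum_kg_kx_k+Z_{\eta I}\,\Big|\,g\Big)+o(1)\,n$$

for all independent $x_k$ with $\mathbb E\|x_k\|^2\le nP$. The $o(1)$ is uniform in $n$ and the codebooks.

*Proof.* See Appendix E.

Applying Lemma 2 inside each cell, and Lemmas 4 and 5 between cells, gives the main result.

**Theorem 1.** For the model of Sec. II under Assumption 1, with fixed $L$ and $P_1,\dots,P_L$, the many-device capacity region equals $\mathcal R(\beta)$.

*Proof.* See Appendix F.

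Thus decoding or aligning the interference cannot enlarge the region. The cells need only agree in advance on their covariances and hopping patterns.

Some continuity assumption is necessary for infinite limits. Suppose two cells have all cross gains equal to a large prime $p$, and both use unit-spaced $p$-ary amplitude modulation. Reduction modulo $p$ then removes the interference. Linear codes give both cells the rate $\frac12\log P-O(1)$, which exceeds the value $\frac12c(2P)$ found below.

## V. Optimization of Spectrum Breathing

### A. Two Cells

**Corollary 1.** Let $L=2$ with finite $\beta_{12},\beta_{21}$. The many-device capacity region is the closure of the nonnegative pairs with

$$R_1\le\tfrac12\mathbb E\log^+\frac{p_1}{1+\beta_{12}p_2},\qquad R_2\le\tfrac12\mathbb E\log^+\frac{p_2}{1+\beta_{21}p_1},\tag{10}$$

where $(p_1,p_2)\ge0$ is a finitely valued random pair with $\mathbb Ep_\ell\le P_\ell$.

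If $\beta_{12}=\beta_{21}=\beta$ and $P_1=P_2=P$, the largest common rate is the upper concave envelope, evaluated at $P$, of

$$p\mapsto\max\Big\{\tfrac14\log^+(2p),\ \tfrac12\log^+\frac p{1+\beta p}\Big\}.\tag{11}$$

It equals $\frac12c(2P)$ for every $P$ if and only if $\beta\ge1/8$.

*Proof.* See Appendix G.

Above this threshold, including $\beta=\infty$, the two cells should occupy disjoint slots and use depth $\max\{2,e/P\}$.

### B. Many Symmetric Cells

**Corollary 2.** Let all cross gains have the same finite limit $\beta$, and all powers equal $P$. Put $\lambda=P/(1+(L-1)\beta P)$. The largest common rate $R^*$ satisfies

$$c(\lambda)\le R^*\le c(\lambda)+\frac{\log(1+L\beta P)}{2L}.$$

*Proof.* See Appendix G.

The lower bound uses depth $\max\{1,e/\lambda\}$ in every cell, with no coordination of subspaces or powers. The gap vanishes as $L\to\infty$ with $L\beta$ bounded. This supports the uncoordinated design of [1] when there are many comparable neighbors.

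### C. Spreading versus Scheduling

For three cells, scalar power control is no longer sufficient. Take the cyclic network familiar from topological interference management [11]: $\beta_{\ell,\ell+1}=\infty$, with indices modulo 3, and all other cross gains zero. Let every power be $P$.

Choose three unit vectors $e_\ell\in\mathbb R^2$ whose lines are $60^\circ$ apart, and set $\Sigma_\ell=2Pe_\ell e_\ell^{\mathsf T}$. For every truncation level $B$, each stream has SINR at least $2P\sin^260^\circ=3P/2$. The common rate $\frac12c(3P/2)$ is therefore achievable.

Now consider a scalar schedule of the form (10) at level $B$. In a slot where all powers are at most $B$, at most one cell has SINR above one. These slots contribute at most $c(3P)$ to the sum rate. The other slots have frequency at most $3P/B$, so their contribution vanishes as $B\to\infty$ by concavity. Scheduling thus gives a common rate of at most $\frac13c(3P)$. This is strictly smaller than $\frac12c(3P/2)$ when $P>8/3$.

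## VI. Conclusion

We determined the many-device capacity region for exact summation in interfering cells under Assumption 1. Coded spectrum breathing attains it, so contracting, spreading and treating interference as noise loses nothing in this setting.

The result is asymptotic in $K$, and our error bounds decay slowly. For general topologies, the matrix size in (4) is not bounded. We have not treated mean squared error, feedback within a round, or devices that know their own randomly faded cross gains.

## Appendix

### A. Proof of Proposition 1

*Margins.* Fix $R\in\mathcal R(\beta)$ and a small $\varepsilon>0$. Form $\tilde\beta$ by adding $\varepsilon$ to each finite entry and replacing each infinite entry by $2\max_{\ell,m}\beta_{\ell m}(K)$. By Chebyshev's inequality, the event

$$\mathcal E=\Big\{\sum_kg_{\ell mk}^2\le\tilde\beta_{\ell m}\text{ for all }\ell\neq m\Big\}$$

has probability tending to one.

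By (3) and concavity, there are $n_0\times n_0$ matrices with $\operatorname{tr}\Sigma_\ell<n_0P_\ell$ and $F(\Sigma_\ell,C_\ell)\ge n_0(R_\ell-O(\varepsilon))$, where $C_\ell$ is formed with $\tilde\beta$. The matrices may depend on $K$, but the implied constant does not. Fix $K$ and gains in $\mathcal E$.

*Spreading.* For each stream with $\lambda>0$, choose a rational duty cycle $\phi\in(0,1]$ with $\frac\phi2\log(\lambda/\phi)\ge c(\lambda)-\varepsilon$. Take the lattice in $\mathbb R^d$ from (K2).

A slot has $n_0$ chips and a frame has $d$ slots. Each stream is on or off throughout a frame. A superframe contains every joint on/off pattern with exactly its frequency under independent activation with these duty cycles. An active stream sends each symbol multiplied by $\sqrt{\lambda/\phi}\,a_i$.

The symbol blocks constructed below are independent and centered, with mean squared norm $d$. Each device therefore spends energy $\operatorname{tr}\Sigma_\ell$ per slot on average. After applying $\sqrt{\phi/\lambda}\,b_i^{\mathsf T}$, the server sees the sum of the desired symbols plus a disturbance. The mean power of this disturbance over the active slots is at most

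$$(\phi/\lambda)\,b_i^{\mathsf T}C_\ell b_i=\phi/\lambda.$$

*Coding.* Over many superframes, let the stream have $M$ active symbols. Let $\Lambda\subset\mathbb R^M$ be the product of $M/d$ copies of the lattice. Choose a prime $p$ and a generator $v$ uniform on $p^{-1}\Lambda/\Lambda$.

A device with message $w\in\mathbb Z_p$ sends $wv$ plus an independent uniform dither, reduced to the Voronoi cell. All transmitted words are then independent and uniform on their cells. They are also independent of the messages and generators.

After removing the dithers, the server has $uv+e$ modulo $\Lambda$, where $e$ is independent of $(u,v)$. The superframes are i.i.d., so $\|e\|^2\le r^2:=M(1+\varepsilon)\phi/\lambda$ with probability tending to one. The server looks for the unique $u'$ such that its observation minus $u'v$ is within distance $r$ of $\Lambda$.

For $u'\ne u$, the point $(u-u')v$ is uniform on $p^{-1}\Lambda/\Lambda$. Let $\mu=O(\sqrt M)$ be the covering radius of $\Lambda$. A volume comparison shows that $u'$ passes the test with probability at most

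$$\frac{\operatorname{vol}\big(\text{ball of radius }r+\mu/p\big)}{\det\Lambda}\le\left(\frac{(r+\mu/p)^2}{M(1-\varepsilon)}\right)^{M/2}.$$

By the union bound, the error vanishes if $M^{-1}\log p$ tends to a positive number below

$$\frac12\log\frac{(1-\varepsilon)\lambda}{(1+\varepsilon)\phi}.$$

Streams for which this bound is not positive stay silent. Taking $\mathbb G_\ell$ to be the product of the streams' groups gives rate $R_\ell-O(\varepsilon)$.

*Removing the randomness.* By bounded convergence, the error averaged over the gains is at most $\Pr(\mathcal E^c)+o(1)$ as the number of superframes grows. Each device's energy per chip converges in $L^1$ to a value below $P_\ell$. Hence, for a long enough block, some choice of generators and dithers meets all power constraints and has error at most $2\Pr(\mathcal E^c)+1/K$. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### B. Proof of Lemma 2

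We first prove

$$\Phi(x)\le\Phi(Z_{I/e})+\tfrac12\operatorname{tr}\Sigma.\tag{12}$$

Let $i(\gamma)=I(x;\sqrt\gamma x+Z_I)$, so that $i(\gamma)\le\frac\gamma2\operatorname{tr}\Sigma$.

*One step.* Consider the disturbance $a=\alpha x+Z_{\nu I}$, with SNR $\gamma=\alpha^2/\nu$. For $\tau>0$ put

$$\alpha'=\frac\alpha{1+\tau},\qquad\nu'=\nu+\frac{\alpha^2\tau}{(1+\tau)^2},\qquad t=(\alpha-\alpha')x-Z_{(\nu'-\nu)I}.$$

Then $a-t$ has the law of $\alpha'x+Z_{\nu'I}$, and $t$ observes $x$ at SNR $\tau$. Since $a$ and $t$ are independent given $x$, (5) gives

$$\Phi(\alpha x+Z_{\nu I})\le\Phi(\alpha'x+Z_{\nu'I})+i(\gamma)+i(\tau)-i(\gamma+\tau).\tag{13}$$

From $(\alpha,\nu)=(1,0)$ the cost of the step is $i(\tau)$. For $\nu>0$, direct calculation gives

$$\frac1{\gamma'}=\frac{(1+\tau)^2}\gamma+\tau,\qquad\frac{\gamma'}{1+\gamma'}=\frac{\gamma+\tau}{1+\gamma+\tau}-\frac\tau{1+\tau},\qquad\frac{\alpha'^2+\nu'}{\alpha^2+\nu}=\frac{1+\gamma+\tau}{(1+\gamma)(1+\tau)}.\tag{14}$$

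*Choosing the steps.* Fix $T>1$. Take the first step with $\tau=T$, and start a list containing the single number $T$.

At each later step, take a largest entry $\omega$ of the list and use $\tau=\omega-\gamma$. Replace that entry by the two numbers $\gamma$ and $\tau$. By (13), the accumulated cost is always $\sum_\omega i(\omega)$.

The following identities hold after the first step, and (14) shows that they are preserved:

$$\sum_\omega\omega=T,\qquad\sum_\omega\frac\omega{1+\omega}=\frac1{1+\gamma},\qquad(\alpha^2+\nu)\prod_\omega(1+\omega)=1.\tag{15}$$

The first two give $1+\omega_{\max}\ge T(1+\gamma)$. Thus the next step has $\tau\ge T-1>0$, so the procedure never stops. By (14), $\gamma'\le\gamma/T^2$, and hence $\gamma\to0$.

Since $\log(1+\omega)\ge\omega/(1+\omega)$, (15) also gives $\nu\le e^{-1/(1+\gamma)}$. The variance $\nu$ increases at each step, so $\nu\le1/e$ throughout.

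The accumulated cost is at most $\frac T2\operatorname{tr}\Sigma$. Removing the remaining term $\alpha x$ by (5) costs $i(\gamma)\to0$. Letting $T\downarrow1$ proves (12).

*General covariances.* Applying (12) after an invertible linear change of coordinates gives

$$\Phi(x)\le\Phi(Z_{C'})+\frac{\operatorname{tr}(C'^{-1}\Sigma)}{2e}\qquad(C'\succ0).$$

Choose coordinates in which $C=I$ and $\Sigma=\operatorname{diag}(\lambda_i)$. Take $C'=\operatorname{diag}(\max\{1,\lambda_i/e\})$ and apply (6). The two costs add up to $\sum_ic(\lambda_i)$. ∎

### C. Proof of Lemma 3

Let $V(\gamma)$ be the total variance of $\mathbb E[x\mid\sqrt\gamma x+Z_I]$. It is continuous, lies in $[0,nP]$, and vanishes at zero. Choose $\gamma\ge0$ maximizing $V(\gamma)-\gamma nP/\theta$.

Then $\gamma\le\theta$, which gives the information bound. Observations at SNRs $\gamma$ and $\tau$ combine into one at SNR $\gamma+\tau$. The left side of (9) therefore equals $V(\gamma+\tau)-V(\gamma)$, and maximality proves (9).

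Given $t$, the best linear use of the second observation reduces the squared error by $\operatorname{tr}[\tau\Gamma^2(I+\tau\Gamma)^{-1}]$. Hence

$$\mathbb E\operatorname{tr}[\Gamma^2(I+\tau\Gamma)^{-1}]\le nP/\theta.$$

Let $\tau\downarrow0$ and use monotone convergence. ∎

### D. Proof of Lemma 4

Implied constants depend only on $B,P,\theta$. Put $\eta=\delta^{1/6}$ and $\nu=N-\eta\ge\frac14$.

Condition on the gains and on the observations $t_j$ of Lemma 3. Until the averaging step, expectations and $L^2$ norms $\|\cdot\|_2$ are conditional. Define

$$\tilde x_j=x_j-\mathbb E[x_j\mid t_j],\qquad v=\sum_jg_j\tilde x_j,\qquad y=v+\sqrt\nu\,z,$$

where $z$ is standard Gaussian. Put $\Sigma=\sum_jg_j^2\Gamma_j$, so that $y$ has covariance $C=\Sigma+\nu I$.

The negative score of $y$ is $\psi=\mathbb E[z\mid y]/\sqrt\nu$. Its Fisher matrix is $J=\mathbb E\psi\psi^{\mathsf T}$, and

$$J\preceq I/\nu,\qquad \mathbb E\psi=0,\qquad \mathbb E\psi z^{\mathsf T}=\sqrt\nu J,\qquad \mathbb E\langle y,\psi\rangle=n.$$

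Consequently,

$$n=\mathbb E\langle v,\psi\rangle+\nu\operatorname{tr}J.\tag{16}$$

*Linearizing the score.* Write $z=\sqrt\delta\,z_1+\sqrt{1-\delta}\,z_2$, with independent standard Gaussians $z_1,z_2$. Expand $\psi$ in Hermite polynomials of $z$, keeping $v$ fixed:

$$\psi=\psi_0(v)+M(v)z+\text{terms of degree at least two}.$$

Here $\mathbb EM(v)=\sqrt\nu J$. Conditioning on $z_1$ multiplies the degree-$k$ part by $\delta^{k/2}$. Hence

$$\mathbb E[\psi\mid x,z_1]=\sqrt{\nu\delta}\,Jz_1+D+W,$$

where

$$D=\psi_0(v)+\sqrt\delta\,\big(M(v)-\sqrt\nu J\big)z_1,\qquad \|D\|_2^2\le\frac n\nu,\qquad\|W\|_2\le\delta\sqrt{\frac n\nu}.$$

Let $D_j$ and $W_j$ be the conditional expectations of $D$ and $W$ given $(x_j,z_1)$. The $x_j$ are independent and $\mathbb E[D\mid z_1]=0$. The $D_j$ are therefore orthogonal, and Bessel's inequality gives $\sum_j\|D_j\|_2^2\le n/\nu$.

Put $y_j=g_j\tilde x_j+\sqrt{\nu\delta}\,z_1$. Since $y-y_j$ is independent of $(x_j,z_1)$, the vector $f_j=\mathbb E[\psi\mid x_j,z_1]$ is a function of $y_j$. So is

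$$f_j-Jy_j=D_j+W_j-g_jJ\tilde x_j.$$

With $m_j=\mathbb E[\tilde x_j\mid y_j]$, it follows that

$$\mathbb E\langle\tilde x_j,\psi\rangle=g_j\operatorname{tr}(J\Gamma_j)+\mathbb E\langle m_j,f_j-Jy_j\rangle.$$

Multiply by $g_j$, sum over $j$, and use (16):

$$\operatorname{tr}(CJ)-n\le\sum_j|g_j|\,\|m_j\|_2\Big(\|D_j\|_2+\delta\sqrt{n/\nu}+|g_j|\sqrt{\operatorname{tr}\Gamma_j}/\nu\Big).\tag{17}$$

*Averaging.* The vector $y_j$ observes $x_j$ at SNR $g_j^2/(\nu\delta)$. By (9), the average of $\|m_j\|_2^2$ over $t_j$ is $O(g_j^2n/\delta)$. By Cauchy–Schwarz, the three terms in (17) have averages at most constant multiples of

$$n\Big(\delta^{-1}\sum_j\mathbb Eg_j^4\Big)^{1/2},\qquad n\sqrt\delta\sum_j\mathbb Eg_j^2,\qquad n\delta^{-1/2}\sum_j\mathbb E|g_j|^3.$$

Since $\sum_j\mathbb E|g_j|^3\le\sqrt B\,\delta$, each is $O(n\sqrt\delta)$. Thus

$$\mathbb E[\operatorname{tr}(CJ)-n]=O(n\sqrt\delta).\tag{18}$$

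*Comparing equivocations.* For each conditioning, take the coupling in (K1). Let $Q$ be the second-moment matrix of $C^{-1/2}(y-y^*)$, so that $\operatorname{tr}Q\le\operatorname{tr}(CJ)-n$.

Use $\log(1+r^2)\le r$ and the fact that the singular values of $C^{1/2}Q^{1/2}$ sum to at most $\sqrt{\operatorname{tr}C\operatorname{tr}Q}$. Then (7) yields

$$\Phi(Z_C)\le\Phi(y+Z_{\eta I})+\tfrac12\sqrt{\operatorname{tr}C\,\operatorname{tr}Q/\eta}.$$

By (18) and $\mathbb E\operatorname{tr}C=O(n)$, the last term has average $O(n\delta^{1/6})$.

Next, (8) gives

$$\Phi(Z_{NI+\bar\Sigma})\le\Phi(Z_C)+2\big(\eta n+\sqrt n\,\|\Sigma-\bar\Sigma\|_F\big).$$

The summands of $\Sigma$ are independent, so Lemma 3 gives $\mathbb E\|\Sigma-\bar\Sigma\|_F^2\le\delta^2nP/\theta$.

Finally, the average of $\Phi(y+Z_{\eta I})$ equals $\Phi(\sum_jg_jx_j+Z_{NI}\mid g,t)$, because the conditional means are known. Forgetting $t$ can only increase this quantity. Combining the last three bounds proves the lemma. ∎

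### E. Proof of Lemma 5

Write $\beta=\beta(K)$. Suppose the law of $\xi$ dominates $\kappa$ times Lebesgue measure on $[a-2h,a+2h]$. Put

$$\Delta=\beta^{-1/4},\qquad q=3B/\sqrt\beta.$$

For large $K$ we have $\Delta\le h$ and $q\le\kappa h$.

Let $\xi^\circ$ be uniform on $[a-h,a+h]$, and let $\upsilon$ be independent and uniform on $[-\Delta,\Delta]$. Their sum has density at most $1/(2h)$. Hence

$$\operatorname{law}(\xi)=q\operatorname{law}(\xi^\circ+\upsilon)+(1-q)\mu$$

for a probability measure $\mu$, and $(1-q)\mu$ dominates $\kappa/2$ times Lebesgue measure on the larger interval.

Mark each device independently with probability $q$. A marked device gets $(\xi',\xi'')=(\xi^\circ,\upsilon)$. An unmarked device gets $\xi'\sim\mu$ and $\xi''=0$. Scaling by $\sqrt{\beta/K}$ produces $g_k=g_k'+g_k''$ with the required law, and

$$K\,\mathbb E(g_k'')^2=B,\qquad K\,\mathbb E(g_k'')^4=\frac{3B\sqrt\beta}{5K}\to0.$$

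Given $g'$, the marks are independent, and each has probability at most $q/(\kappa h)$.

Let $\mathcal A$ be the marked set and $t=\sum_kg_k'x_k+Z_{\eta I}$. Condition on $(g',g'',\mathcal A)$ and apply (5), adding $t$ to $\sum_kg_k''x_k$. The cost is at most $I(x_{\mathcal A};t\mid g',\mathcal A)$.

For fixed $g'$ and $\mathcal A$, independence of the codewords gives

$$I(x_{\mathcal A};t)\le\sum_{k\in\mathcal A}I(x_k;t\mid x_1,\dots,x_{k-1}).$$

The summands do not depend on $\mathcal A$. Averaging bounds the cost by

$$\frac q{\kappa h}I(x_1,\dots,x_K;t\mid g')\le\frac q{\kappa h}\cdot\frac n2\log\big(1+O(\beta P/\eta)\big)=o(1)\,n.\qquad∎$$

### F. Proof of Theorem 1

Proposition 1 gives achievability. For the converse, take a sequence of codes with error probabilities $\varepsilon_K\to0$. Put $P=\max_\ell P_\ell$, and fix $B,\theta>0$ and $0<\eta\le1/(2L)$. All $o(1)$ terms refer to $K\to\infty$ and are uniform in $n$.

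Apply Lemma 3 once to every codeword, and define

$$\Sigma_\ell=\frac1K\sum_k\mathbb E\Gamma_{\ell k},\qquad C_\ell=I+\sum_{m\ne\ell}\beta^B_{\ell m}\Sigma_m.$$

Then $\operatorname{tr}\Sigma_\ell\le nP_\ell$.

Fix a cell $\ell$ and drop its index from its messages and codewords. For each device $j$, let $\Phi_j$ be the functional of Definition 3 for

$$u_{-j}=\sum_{k\ne j}w_k,\qquad s_{-j}=\sum_{k\ne j}x_k+Z_{\eta I}.$$

*One codeword hides the other messages' sum.* Let $y'=s_{-j}+x_j$, whose joint law with the messages does not depend on $j$. Let $u=\sum_kw_k$. Then

$$\Phi_j(x_j)\ge H(u_{-j}\mid y',u)=\log|\mathbb G_\ell|-I(w_j;y',u).$$

By independence of the messages,

$$\sum_jI(w_j;y',u)\le I(w_1,\dots,w_K;y',u)\le\log|\mathbb G_\ell|+\frac n2\log\Big(1+\frac{KP}\eta\Big).$$

Therefore

$$\frac1K\sum_j\Phi_j(x_j)\ge\Big(1-\frac1K\Big)\log|\mathbb G_\ell|-o(1)\,n.\tag{19}$$

*The effective Gaussian interference does not hide it.* Let $v$ be the total interference in (1). Revealing $(w_j,x_j)$ to the server and applying Fano's inequality gives

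$$\Phi_j(v+Z_{(1-\eta)I}\mid g)\le H(u\mid y_\ell,g)\le\varepsilon_K\log|\mathbb G_\ell|+o(1).$$

Apply Lemma 5 in turn to each link with an infinite limit, spending noise variance $\eta$ each time. This is legitimate because, conditional on the other gains, the other disturbances can be absorbed into $s$. At least $N=1-L\eta\ge\frac12$ of the noise variance remains.

The resulting gains are independent. Their total second moment is bounded, and their total fourth moment tends to zero. Lemma 4 applies with

$$\bar\Sigma=\sum_{m\ne\ell}\big(\beta^B_{\ell m}+o(1)\big)\Sigma_m.$$

Using (8) to pass from $NI+\bar\Sigma$ to $C_\ell$, we obtain

$$\Phi_j(Z_{C_\ell})\le\varepsilon_K\log|\mathbb G_\ell|+(L\eta+o(1))\,n.\tag{20}$$

*Comparison.* By (5), Lemma 3 and Lemma 2,

$$\Phi_j(x_j)\le\frac{\theta nP}2+\Phi_j\big(x_j-\mathbb E[x_j\mid t_j]\big)\le\frac{\theta nP}2+\Phi_j(Z_{C_\ell})+F(\mathbb E\Gamma_{\ell j},C_\ell).$$

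Average over $j$ and use the concavity of $F(\cdot,C_\ell)$. With (19) and (20),

$$\Big(1-\frac1K-\varepsilon_K\Big)\frac{\log|\mathbb G_\ell|}n\le\frac1nF(\Sigma_\ell,C_\ell)+\frac{\theta P}2+L\eta+o(1).$$

The same matrices $\Sigma_1,\dots,\Sigma_L$ serve every cell. Letting $K\to\infty$ and then $\theta,\eta\to0$ places the rate tuple in $\mathcal R(\beta^B)$. This holds for every $B$. ∎

### G. Proofs of Corollaries 1 and 2

*Corollary 1.* Diagonal covariances and $\frac12\log^+\le c$ show that the pairs (10) belong to $\mathcal R(\beta)$.

Conversely, $c(e^t)$ is convex and increasing. List the eigenvalues $p_{1i}$ of $\Sigma_1$ in decreasing order, and the eigenvalues $p_{2i}$ of $\Sigma_2$ in increasing order. By (K3),

$$F(\Sigma_1,C_1)\le\sum_ic\Big(\frac{p_{1i}}{1+\beta_{12}p_{2i}}\Big),\qquad F(\Sigma_2,C_2)\le\sum_ic\Big(\frac{p_{2i}}{1+\beta_{21}p_{1i}}\Big).$$

The same pairing occurs in both bounds.

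To replace $c$ by $\frac12\log^+$, switch the two cells on independently within each state $i$. Use duty cycle $1/G$ and power multiplied by $G$, where $G$ is that cell's depth from (2). Mean powers are unchanged. By the convexity of $-\log(1+\beta p)$ in $p$, neither rate decreases. This proves (10).

In the symmetric case, symmetrizing the schedule shows that it suffices to maximize the average of the two rates. Consider a state with $p=(p_1+p_2)/2$. If at most one rate is positive, their average is at most $\frac14\log^+(2p)$. If both are positive, their average is

$$\frac14\sum_{\ell=1}^2\log\frac{p_\ell}{1+\beta p_\ell}\le\frac12\log\frac p{1+\beta p}.$$

Both bounds are attained, which proves (11).

The envelope of the first term in (11) is $\frac12c(2P)$. If $\beta\ge1/8$, then $2(1+\beta p)^2\ge8\beta p\ge p$, so the second term never exceeds the first. If $0<\beta<1/8$, then at $P=1/\beta$,

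$$\tfrac12\log\frac1{2\beta}>\tfrac14\log\frac2\beta=\tfrac12c(2P).$$

For $\beta=0$, strict improvement holds at all large $P$.

*Corollary 2.* The lower bound follows from $n=1$ and $\Sigma_\ell=P$.

For the upper bound, let $\Sigma_{\rm av}=L^{-1}\sum_\ell\Sigma_\ell$ and $Q=I+L\beta\Sigma_{\rm av}$. By (3),

$$F(\Sigma_\ell,Q-\beta\Sigma_\ell)\le F(\Sigma_\ell,Q)+\tfrac12\big[\log\det Q-\log\det(Q-\beta\Sigma_\ell)\big].$$

The increment $\log\det(A+\Delta)-\log\det A$ decreases as $A$ increases. Adding the matrices $\beta\Sigma_\ell$ to $I$ one at a time therefore shows that the brackets sum to at most

$$\log\det Q\le n\log(1+L\beta P).$$

Both $F(\cdot,Q)$ and $p\mapsto c(p/(1+L\beta p))$ are concave and increasing. Hence

$$\frac1L\sum_\ell F(\Sigma_\ell,Q)\le F(\Sigma_{\rm av},Q)\le n\,c\Big(\frac P{1+L\beta P}\Big)\le n\,c(\lambda).$$

Averaging the $L$ constraints in (4) completes the proof. ∎
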